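\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pf}[1]{\par\medskip\noindent\textbf{#1} }
\newcommand{\done}{\hfill$\blacksquare$\par\medskip}
\title{Flatness Alone Controls Generalization\\ in Deep ReLU Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yi et al.\ \cite{Yi} sought a positively scale-invariant (PSI) flatness that explains the generalization of ReLU networks. Their PAC-Bayes bound on the test loss of the perturbed network also contains a KL term, which flatness does not control. We prove that for Gaussian weight perturbations no such term is needed. Consider classification under the clipped squared loss, with bounded inputs that have a density in $\R^d$, and networks with $L$ layers, width $N$ and no biases after the first layer. At noise level $\sigma$, the perturbed training and test losses are close, simultaneously for \emph{all} weights, once the sample size is of order $(\sqrt{\log N}/\sigma)^{Ld}$. No norm appears, and the width may be exponential in a power of the sample size. The exponent is optimal up to a constant factor for $L\ge4$. Minimizing over rescalings gives a PSI flatness that by itself determines the perturbed generalization error, whereas flatness measured on basis path values does not. For networks with biases in every layer we find the exact limit of the worst test loss of a flat network. Each layer beyond the second can memorize one label, and for $K$ equal classes arranged in slabs the limit is $\min\{1,(L-2)/K\}$.
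\end{abstract}

\section{Introduction}
Deep ReLU networks are able to fit random labels, and yet they predict well on real data \cite{Zhang}. An old explanation is that good solutions are flat: their training loss stays small when the weights are perturbed \cite{HS,Keskar}. Dinh et al.\ \cite{Dinh} objected that rescaling the neurons changes the usual measures of flatness without changing the predictor. Yi et al.\ \cite{Yi} replied that flatness should be positively scale-invariant (PSI), and measured it on the basis path values of \cite{GSGD}.

Invariance answers the objection, but it leaves open whether flat networks generalize. The bound used in \cite{Yi,Neyshabur} has the form
\begin{equation}\label{eq:pb}
\text{perturbed test loss}\ \le\ \text{training loss}+\text{expected flatness}+\tilde O\big(\sqrt{\mathrm{KL}/n}\big).
\end{equation}
For Gaussian noise of level $\sigma$ and the usual prior, $\mathrm{KL}=\|w\|^2/(2\sigma^2)$. This term is unbounded over flat networks. For this reason flatness is commonly regarded as a capacity measure only when it is paired with a norm \cite{Neyshabur}.

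In this paper we show that flatness suffices. For the architecture of \cite{Yi} and the clipped squared loss, the last term of \eqref{eq:pb} can be replaced by one that does not depend on the weights and is polylogarithmic in the width (Theorem \ref{thm:main}). The reason is that weight noise is multiplied by the activations. Where the first hidden layer is large, the perturbed network either dies out or produces a huge output, and so it fits nothing. The set where this layer is not large is convex, and in its interior the noise prevents the deeper layers from telling nearby inputs apart. It follows that a PSI flatness determines the perturbed generalization error. It also follows that minimizing the perturbed training loss, with no other regularization, is Bayes consistent at every depth.

We then determine how far this principle extends. It fails for perturbations of basis path values (Theorem \ref{thm:basis}). With biases in every layer it holds up to an explicit term, which is attained (Theorem \ref{thm:bias}). Finally, the dependence on dimension, depth, noise level and width has the right form, and the condition on the inputs is needed (Theorems \ref{thm:lower} and \ref{thm:nec}).

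\subsection{Related Work}
For deep networks, PAC-Bayes bounds combine flatness with a norm or a divergence from a prior \cite{DR,Neyshabur,Tsuzuku,Yi}. Petzka et al.\ \cite{Petzka} and Ma and Ying \cite{MaYing} convert weight perturbations into perturbations of features or inputs. We use this idea too. Their bounds involve the norm of a weight matrix and further regularity conditions. Parameter counting \cite{Bartlett} needs no norm but is polynomial in the width. So is the bound of Fathollah Pour and Ashtiani \cite{Pour} for noisy sigmoid networks, which, like ours, uses data processing for total variation.

The guarantees from flatness alone that we know concern the Hessian of deep linear networks \cite{Gatmiry} or of networks with one hidden layer \cite{Wen,Qiao,Liang1,Liang2,Vardhan}. The closest are those of Liang et al.\ \cite{Liang1,Liang2}. They show that flat two-layer ReLU networks generalize at rates that deteriorate with the dimension, and \cite{Liang2} treats the interior and the boundary of the data separately. Our proof has a similar division, with a convex set determined by the network. Flat networks that memorize points in convex position were constructed in \cite{Wen,Liang2}, and Theorem \ref{thm:nec} is in that spirit. To our knowledge, Theorem \ref{thm:main} is the first flatness bound for ReLU networks of arbitrary depth that involves neither a norm nor a power of the width.

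\section{Background}
\subsection{Networks and Expected Flatness}
Write $a_+=\max\{a,0\}$, applied entrywise, and $\|\cdot\|$ for the Euclidean norm. A network with $L\ge2$ layers computes
\[
h_1=(W_1x+b_1)_+,\qquad h_t=(W_th_{t-1}+b_t)_+\ \ (1<t<L),\qquad f_w(x)=W_Lh_{L-1}+b_L\in\R^k .
\]
Let $\mathcal W^b(L,N)$ be the set of these networks whose hidden layers have width at most $N$. A network is \emph{plain} if the parameters $b_2,\dots,b_L$ are absent, and $\mathcal W(L,N)$ is the corresponding set. This is the architecture of \cite{Yi} applied to the input $(x,1)$. The weights are unrestricted in both classes.

The data $(X,Y)$ satisfy $X\in\R^d$, $\|X\|\le1$ and $Y\in\mathcal Y$, where $\mathcal Y$ is a compact subset of the unit ball of $\R^k$. We write $P$ for their law and $P_n$ for the empirical law of $n$ independent samples. The loss is
\[
\ell(z,y)=\min\{1,\|z-y\|^2\}.
\]
It is at most the squared loss, and for labels $\pm1$ it is at least the classification error. Let $l(w)$ and $\hat l(w)$ be the test and training losses. For $0<\sigma\le1$ and a perturbation $u\sim\mathcal N(0,\sigma^2I)$ of all parameters, put
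\[
\ell_w(x,y)=\E_u\,\ell(f_{w+u}(x),y),\qquad l_\sigma(w)=P\ell_w,\qquad \hat l_\sigma(w)=P_n\ell_w .
\]
The \emph{expected flatness} \cite{Neyshabur,Yi} is $|\hat l_\sigma(w)-\hat l(w)|$. As in \eqref{eq:pb}, the quantity to be bounded is $l_\sigma(w)$.

\subsection{Positive Scaling and Basis Paths}
Given a number $c_j>0$ for each hidden neuron $j$, the map $\phi_c$ multiplies the incoming weights and the bias of that neuron by $c_j$ and divides its outgoing weights by $c_j$. These maps form a group and preserve $f_w$. A function of $w$ is PSI if they preserve it.

Take a plain network with scalar output and equal hidden widths. The skeleton of \cite{GSGD} is a union of chains. Chain $j$ starts at an input, visits the $j$-th neuron of every hidden layer and ends at the output. The basis paths are the chains and, for each weight outside the skeleton, the path that follows the skeleton before and after that weight. The value of a path is the product of its weights, and $v$ denotes the vector of basis path values. A perturbed vector $v+u$ is converted to weights by holding fixed the skeleton weights outside the first layer. The PSI-$\varepsilon$ flatness and the PSI-expected flatness of \cite{Yi} are
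\begin{equation}\label{eq:yi}
\frac{\max_{\|u\|\le\varepsilon}\hat l(v+u)-\hat l(v)}{1+\hat l(v)}\qquad\text{and}\qquad |\E_u\hat l(v+u)-\hat l(v)| .
\end{equation}

\section{Analysis of Basis Path Flatness}
We first show that the KL term cannot be removed for the measures in \eqref{eq:yi}.

\begin{theorem}\label{thm:basis}
Let $L\ge4$. Let $w$ be a plain network with scalar output, hidden widths $N$ and nonzero parameters. There are plain networks of width $(L-1)N$, with basis path values $v^M$, which compute $f_w$ on the unit ball and for which both quantities in \eqref{eq:yi} tend to zero as $M\to\infty$. This holds for every sample, every $\varepsilon$ and every fixed law of $u$.
\end{theorem}

\pf{Proof.} Place the neurons of hidden layer $t$ at positions $(t-1)N+1,\dots,tN$, and fill the other positions with new neurons. A new neuron in the first layer has input weights $-1$ and bias $-2\sqrt d$. Every later weight that touches a new neuron is $-M$ if it lies on the skeleton, and $-1$ otherwise. The new neurons vanish on the unit ball, so the function is unchanged.

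Each chain meets exactly one old neuron. Hence all skeleton weights in layers $2,\dots,L-1$ equal $-M$. For some $c>0$ and all $M\ge1$, the chain values therefore satisfy $|v_j|\ge cM^{L-2}$. If $e$ is a first-layer or non-skeleton weight, its basis path has value $w_e\pi_e$, where $\pi_e$ is the product of the other weights on the path and $|\pi_e|\ge cM^{L-3}$. Under $v\mapsto v+u$, a first-layer weight becomes $w_e+u_e/\pi_e$. A later non-skeleton weight that leaves chain $j$ becomes
\[
\frac{w_e+u_e/\pi_e}{1+u_j/v_j}.
\]
These weights do not depend on $M$, and their changes tend to zero uniformly for bounded $u$. The other weights do not change. So for large $M$ the new neurons stay inactive, and the output tends to $f_w$ uniformly on the unit ball and for bounded $u$. Since $\ell$ is bounded and Lipschitz, both claims follow. \done

Suppose that $X$ has a density and $Y$ is an independent uniform sign. Every predictor has test loss at least $1/2$, because $\ell(z,1)+\ell(z,-1)\ge1$. A network of width $O(n)$ with nonzero parameters has arbitrarily small training loss, and by Theorem \ref{thm:basis} it can also be made arbitrarily flat in the sense of \eqref{eq:yi}.

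\section{Orbit Flatness}
Another way to obtain invariance is to perturb the weights themselves and to choose the best rescaling. Minimization over rescalings has been applied to other measures in \cite{Tsuzuku,Ibayashi,Vardhan}.

\begin{definition}[Orbit flatness]
$F_\sigma(w)=\inf_c\hat l_\sigma(\phi_c(w))-\hat l(w)$.
\end{definition}

This quantity is PSI because the maps $\phi_c$ form a group. It is at most the expected flatness of every rescaling of $w$.

It also covers unequal noise levels. Suppose that layer $t$ of a plain network receives noise of level $\sigma_t$, where
\begin{equation}\label{eq:levels}
\sigma_1\sigma_2\cdots\sigma_L=\sigma^L .
\end{equation}
Multiplying each layer $t$ by $\sigma/\sigma_t$ is a map $\phi_c$. It gives a network whose output under the common level $\sigma$ has the same law. Thus only the product of the noise levels along a path matters.

\section{Generalization Error Bound Based on Flatness Alone}
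We need one assumption on the inputs and one on the labels.

\begin{assumption}\label{A1}
$P(X\in\partial C)=0$ for every closed convex set $C\subset\R^d$.
\end{assumption}

\begin{assumption}\label{A2}
$\|Y\|=1$, as is the case for labels $\pm1$ and for one-hot labels.
\end{assumption}

Assumption \ref{A1} is the classical condition for a uniform law of large numbers over convex sets \cite{Rao}. It holds whenever $X$ has a density. Define
\[
\omega(r)=\sup_{C\text{ closed convex}}P\big(\mathrm{dist}(X,\partial C)\le r\big),\qquad
\Lambda=2+\sqrt{2\log N},\qquad R=\Big(\frac{4\Lambda}{\sigma}\Big)^{L}.
\]
Assumption \ref{A1} implies that $\omega(r)\to0$ as $r\to0$ (Lemma \ref{lem:compact}).

\begin{theorem}\label{thm:main}
Under Assumptions \ref{A1} and \ref{A2}, let $\varepsilon,\delta\in(0,1)$, and let $r\in(0,1]$ satisfy $\omega(r)\le\varepsilon/10$. If
\begin{equation}\label{eq:n}
n\ \ge\ \frac{10^6}{\varepsilon^2}\left[L^2\Big(\frac{3\cdot10^4\,R}{r\,\varepsilon^3}\Big)^{d}+\log\frac1\delta\right],
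\end{equation}
then with probability at least $1-\delta$,
\[
\sup_{w\in\mathcal W(L,N)}\big|l_\sigma(w)-\hat l_\sigma(w)\big|\le\varepsilon .
\]
In particular, on this event every $w\in\mathcal W(L,N)$ satisfies
\begin{equation}\label{eq:psi}
\Big|\inf_c l_\sigma(\phi_c(w))-\hat l(w)-F_\sigma(w)\Big|\le\varepsilon .
\end{equation}
\end{theorem}

By \eqref{eq:psi}, orbit flatness equals the perturbed generalization error of the best rescaling, up to $\varepsilon$.

Suppose that the density of $X$ is at most $\kappa$ times the uniform density on the ball. The level sets of the signed distance to $\partial C$ are convex surfaces, so their area inside the ball is at most that of the sphere. The coarea formula gives $\omega(r)\le2d\kappa r$. For fixed $d,L,\kappa,\delta$, the error is then
\[
\varepsilon=O\big((\Lambda/\sigma)^{L/4}\,n^{-1/(4d+2)}\big).
\]
If $X$ lies in an affine subspace and Assumption \ref{A1} holds relative to that subspace, the proof applies with $d$ equal to its dimension.

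The theorem also shows that flatness is a sufficient regularizer for learning.

\begin{corollary}\label{cor:bayes}
Under Assumption \ref{A1}, let $Y\in\{\pm1\}$ and fix $L\ge2$. Suppose that $N_n\to\infty$, $\sigma_n\to0$ and $(\sqrt{\log N_n}/\sigma_n)^{Ld}=o(n)$. Let $w_n$ minimize $\hat l_{\sigma_n}$ over $\mathcal W(L,N_n)$ up to $o(1)$. Then the error of the randomized classifier $\operatorname{sign}f_{w_n+u}$ converges in probability to the Bayes error.
\end{corollary}

\pf{Proof.} The loss of the Bayes classifier is its error $l^*$. By universal approximation \cite{Leshno} and the identity $z=z_+-(-z)_+$, some fixed plain network $w^*$ with $L$ layers has $l(w^*)\le l^*+\varepsilon$. Also $l_{\sigma_n}(w^*)\to l(w^*)$. Theorem \ref{thm:main} gives $l_{\sigma_n}(w_n)\le l^*+3\varepsilon+o(1)$ with probability tending to one. The classification error lies between $l^*$ and $l_{\sigma_n}(w_n)$. \done

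The proof of Theorem \ref{thm:main} uses three lemmas, which are proved in Appendix \ref{app:lemmas}. The first two hold for both architectures, and none uses Assumption \ref{A2}. From now on $h_t$ denotes a hidden layer of the \emph{perturbed} network. Put $\eta=\varepsilon/10$, $\Gamma=4\Lambda/\sigma$, $T=\Gamma^{L-1}/\eta^2$ and
\[
C_w=\big\{x\in\R^d:\ \E_u\|h_1(x)\|^2\le9T^2\big\}.
\]
This set is closed and convex, because $\|h_1(x)\|^2$ is convex in $x$ for every $u$.

\begin{lemma}\label{lem:out}
Let $\|x\|\le1$ and $x\notin C_w$. With probability at least $1-2\eta$ over $u$, either $h_t(x)=0$ for some $2\le t\le L-1$, or $\|f_{w+u}(x)\|>2$.
\end{lemma}

\begin{lemma}\label{lem:in}
If $C_w$ contains the closed ball of radius $2\rho$ around $x$, and $\|x-x'\|\le\rho$, then for every $y$,
\[
|\ell_w(x,y)-\ell_w(x',y)|\le\frac{2R}{\eta^2\rho}\,\|x-x'\| .
\]
\end{lemma}

For a finite set $A\subset\R^k$ write $\ell(A,y)=\min_{a\in A}\ell(a,y)$, with $\ell(\emptyset,y)=1$.

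\begin{lemma}\label{lem:cells}
Fix a partition of the unit ball into $m$ Borel cells $Q$. With probability at least $1-\delta$,
\[
\Delta:=\sum_Q\sup_{|A|\le L}\big|(P-P_n)[\one_Q(X)\ell(A,Y)]\big|\le42L\sqrt{\frac mn}+\sqrt{\frac{2\log(1/\delta)}n}.
\]
\end{lemma}

\pf{Proof of Theorem \ref{thm:main}.} There are three steps.

\pf{Step 1:} Let $\rho=r/3$ and $s=\eta^3\rho/(2R)$. Partition the unit ball into
\[
m\le(5/s)^d=\big(3\cdot10^4R/(r\varepsilon^3)\big)^d
\]
cells of diameter at most $s$. The partition does not depend on $w$. By Lemma \ref{lem:cells} and \eqref{eq:n}, we have $\Delta\le\eta$ with probability at least $1-\delta$. Assume this event and take any $w$.

Call a cell \emph{inner} if it contains a point $x_Q$ whose ball of radius $2\rho$ lies in $C_w$. Call it \emph{outer} if it is disjoint from $C_w$. Let $B$ be the union of the remaining cells. Every point of $B$ is within $2\rho+s\le r$ of $\partial C_w$. Hence $P(B)\le\eta$ and $P_n(B)\le\eta+\Delta\le2\eta$.

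\pf{Step 2:} Define $\tilde\ell(x,y)=\ell_w(x_Q,y)$ on each inner cell $Q$, and $\tilde\ell=1$ elsewhere. On inner cells, $|\ell_w-\tilde\ell|\le\eta$ by Lemma \ref{lem:in}. A plain network with a vanishing hidden layer outputs $0$. For $\|y\|=1$, both alternatives in Lemma \ref{lem:out} therefore give loss $1$, so $\ell_w\ge1-2\eta$ on outer cells. Altogether,
\[
\ell_w-\eta\ \le\ \tilde\ell\ \le\ \ell_w+2\eta+\one_B .
\]

\pf{Step 3:} On each cell, $\tilde\ell$ is an average of functions $y\mapsto\ell(A,y)$ with $|A|\le1$. Thus $|(P-P_n)\tilde\ell|\le\Delta\le\eta$, and
\[
|(P-P_n)\ell_w|\le3\eta+\Delta+\max\{P(B),P_n(B)\}\le6\eta\le\varepsilon .
\]
Taking infima over the rescalings of $w$ gives \eqref{eq:psi}. \done

\section{Networks with Biases in Every Layer}
When a hidden layer vanishes, later biases can still produce a useful output. That output depends only on which layer vanished first. Lemma \ref{lem:out} involves $L-2$ layers, which suggests that $L-2$ labels can be memorized outside a convex set. This turns out to be the exact answer. Define
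\[
e_L(\tau)=\sup\Big\{P(X\notin C):\ C\text{ closed convex},\ A\subset\mathcal Y,\ |A|\le L-2,\ \E\big[\one_{X\notin C}\,\ell(A,Y)\big]\le\tau\Big\},
\]
where $C$ may be empty. Thus $e_L(0)$ is the largest probability of a region that has a convex complement and carries at most $L-2$ labels.

\begin{theorem}\label{thm:bias}
Suppose that Assumption \ref{A1} holds.

(a) With $\varepsilon,\delta,r,n$ as in Theorem \ref{thm:main}, with probability at least $1-\delta$ every $w\in\mathcal W^b(L,N)$ satisfies
\[
l_\sigma(w)\le\hat l_\sigma(w)+e_L\big(4\hat l_\sigma(w)+\varepsilon\big)+\varepsilon .
\]

(b) Let $Y$ be a measurable function of $X$. Let $N_n/n\to\infty$ and $(\log N_n)^{Ld/2}=o(n)$. Define the worst test loss of a flat network by
\[
\mathcal E_n(\sigma,\tau)=\sup\big\{l_\sigma(w):\ w\in\mathcal W^b(L,N_n),\ \hat l(w)\le\tau,\ \hat l_\sigma(w)\le\tau\big\},
\]
with $\sup\emptyset=0$. For every $\varepsilon>0$ and every sufficiently small $\tau>0$, there is $\sigma_0>0$ such that for all $\sigma\le\sigma_0$,
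\[
\Pr\big(|\mathcal E_n(\sigma,\tau)-e_L(0)|\le\varepsilon\big)\to1\qquad(n\to\infty).
\]
\end{theorem}

The proof is in Appendix \ref{app:bias}. If $Y$ has no atoms, as is usual in regression, then $e_L(0)=0$ and flat networks generalize at every depth. For one-hot labels, let $\pi$ be the total probability of the $L-2$ most likely classes. Then $e_L(\tau)\le\pi+\tau$, so
\[
l_\sigma(w)\le5\,\hat l_\sigma(w)+\pi+2\varepsilon .
\]
If $X$ is uniform on a cube and the $K$ classes are equal parallel slabs, we may take $C$ to be the union of all but the first $L-2$ slabs. This gives
\[
e_L(0)=\min\Big\{1,\frac{L-2}{K}\Big\}.
\]

\section{Tightness of the Bound}
The next theorem shows that the sample size in Theorem \ref{thm:main} has the right form. For $L\ge4$, even the factor $\log N$ cannot be removed.

\begin{theorem}\label{thm:lower}
Fix $d\ge1$ and $L\ge3$. Let $X$ be uniform on $[0,d^{-1/2}]^d$, and let $Y$ be an independent uniform sign. There is $c=c(d,L)>0$ such that, if
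\[
n\le c\,\min\Big\{N,\ \big(\Lambda^{\lfloor L/2\rfloor-1}/\sigma^{L}\big)^{2d/3}\Big\},
\]
then with probability at least $4/5$ some $w\in\mathcal W(L,N)$ has $\hat l(w)\le1/10$, $\hat l_\sigma(w)\le1/5$ and $l_\sigma(w)\ge1/2$.
\end{theorem}

For $L\ge4$ we have $\lfloor L/2\rfloor-1\ge L/5$. The sample size needed for a small constant error is therefore $(\Lambda/\sigma)^{\Theta(Ld)}$, up to factors depending on $d$ and $L$, provided that $N$ is at least this large.

Among input laws that give no mass to hyperplanes, Assumption \ref{A1} is also necessary.

\begin{theorem}\label{thm:nec}
Suppose that every hyperplane has probability zero, and that $P(X\in\partial C)=p>0$ for a closed convex set $C$. Let $Y=1$ and $L\ge3$. For all sufficiently small $\sigma$,
\[
\liminf_{n\to\infty}\ \E\sup_{w\in\mathcal W(L,n^d+1)}\big(l_\sigma(w)-\hat l_\sigma(w)\big)\ge p/2 .
\]
\end{theorem}

Both theorems are proved in Appendix \ref{app:lower}.

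\section{Conclusion}
Expected flatness at a fixed noise level controls the generalization of plain ReLU networks of any depth, without help from a norm. Its minimum over rescalings is a PSI measure with the same property. With biases in every layer, the only obstruction is the memorization of $L-2$ labels outside a convex set.

The results have limits. Like \eqref{eq:pb}, they concern the perturbed network. They need a loss that fixes the scale of the output: under the classification error, multiplying all weights by a large number makes the noise negligible. The bounds are not numerically useful at practical values of $d$ and $L$, and by Theorem \ref{thm:lower} no bound of this generality can be. We have not determined the exact power of $1/\sigma$ for $L\ge3$, which lies between $2Ld/3$ and $Ld$.

\begin{thebibliography}{99}
\bibitem{Bartlett} P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{JMLR}, 2019.
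\bibitem{BLM} S. Boucheron, G. Lugosi, P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{Dinh} L. Dinh, R. Pascanu, S. Bengio, Y. Bengio. Sharp minima can generalize for deep nets. \emph{ICML}, 2017.
\bibitem{DR} G. K. Dziugaite, D. Roy. Computing nonvacuous generalization bounds for deep (stochastic) neural networks with many more parameters than training data. \emph{UAI}, 2017.
\bibitem{Pour} A. Fathollah Pour, H. Ashtiani. Benefits of additive noise in composing classes with bounded capacity. arXiv:2206.07199, 2022.
\bibitem{Gatmiry} K. Gatmiry et al. What is the inductive bias of flatness regularization? A study of deep matrix factorization models. \emph{NeurIPS}, 2023.
\bibitem{HS} S. Hochreiter, J. Schmidhuber. Flat minima. \emph{Neural Computation}, 1997.
\bibitem{Ibayashi} H. Ibayashi, T. Hamaguchi, M. Imaizumi. Minimum sharpness: Scale-invariant parameter-robustness of neural networks. Preprint, 2021.
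\bibitem{Keskar} N. Keskar et al. On large-batch training for deep learning: Generalization gap and sharp minima. \emph{ICLR}, 2017.
\bibitem{Leshno} M. Leshno, V. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks}, 1993.
\bibitem{Liang2} T. Liang, A. Cloninger, R. Parhi, Y.-X. Wang. Generalization below the edge of stability: The role of data geometry. arXiv:2510.18120, 2025.
\bibitem{Liang1} T. Liang, D. Qiao, Y.-X. Wang, R. Parhi. Stable minima of ReLU neural networks suffer from the curse of dimensionality: The neural shattering phenomenon. arXiv:2506.20779, 2025.
\bibitem{MaYing} C. Ma, L. Ying. On linear stability of SGD and input-smoothness of neural networks. arXiv:2105.13462, 2021.
\bibitem{GSGD} Q. Meng et al. $\mathcal G$-SGD: Optimizing ReLU neural networks in its positively scale-invariant space. \emph{ICLR}, 2019.
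\bibitem{Nazarov} F. Nazarov. On the maximal perimeter of a convex set in $\R^n$ with respect to a Gaussian measure. \emph{Geometric Aspects of Functional Analysis}, 2003.
\bibitem{Neyshabur} B. Neyshabur, S. Bhojanapalli, D. McAllester, N. Srebro. Exploring generalization in deep learning. \emph{NeurIPS}, 2017.
\bibitem{Petzka} H. Petzka, M. Kamp, L. Adilova, C. Sminchisescu, M. Boley. Relative flatness and generalization. \emph{NeurIPS}, 2021.
\bibitem{Qiao} D. Qiao et al. Stable minima cannot overfit in univariate ReLU networks: Generalization by large step sizes. \emph{NeurIPS}, 2024.
\bibitem{Rao} R. Ranga Rao. Relations between weak and uniform convergence of measures with applications. \emph{Ann. Math. Statist.}, 1962.
\bibitem{Tsuzuku} Y. Tsuzuku, I. Sato, M. Sugiyama. Normalized flat minima: Exploring scale invariant definition of flat minima for neural networks using PAC-Bayesian analysis. \emph{ICML}, 2020.
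\bibitem{Vardhan} H. Vardhan, H. Taheri, A. Mazumdar. Flatness and generalization: Learning multi-index models with homogeneous neural networks. arXiv:2606.04429, 2026.
\bibitem{Wen} K. Wen, Z. Li, T. Ma. Sharpness minimization algorithms do not only minimize sharpness to achieve better generalization. arXiv:2307.11007, 2023.
\bibitem{Yi} M. Yi, Q. Meng, W. Chen, Z.-M. Ma, T.-Y. Liu. Positively scale-invariant flatness of ReLU neural networks. arXiv:1903.02237, 2019.
\bibitem{Zhang} C. Zhang, S. Bengio, M. Hardt, B. Recht, O. Vinyals. Understanding deep learning requires rethinking generalization. \emph{ICLR}, 2017.
\end{thebibliography}

\appendix
\section{Proofs of the Lemmas}\label{app:lemmas}
Below, $\xi$ is a standard Gaussian variable or vector. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. We use the Mills ratio bounds
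\begin{equation}\label{eq:mills}
a_+\bar\Phi(a)\le\varphi(a)\le(1+a_+)\bar\Phi(a)\qquad(a\in\R).
\end{equation}
The Gaussian Poincar\'e, symmetrization, contraction and bounded differences inequalities can be found in \cite{BLM}.

\pf{Proof of Lemma \ref{lem:out}.} For every vector $\mu$ with at most $N$ coordinates,
\begin{equation}\label{eq:anti}
\Pr\big(0<\|(\mu+\xi)_+\|\le a\big)\le\Lambda a\qquad(a>0).
\end{equation}
This is a case of Nazarov's inequality \cite{Nazarov}, and we include the argument. The event implies $0<\max_j(\mu_j+\xi_j)\le a$. The density of the maximum at $z$ is $\sum_j\varphi(z-\mu_j)\prod_{i\ne j}\Phi(z-\mu_i)$. The terms with $z-\mu_j>\sqrt{2\log N}$ sum to at most $1$. By \eqref{eq:mills}, the others sum to at most $1+\sqrt{2\log N}$ times the probability that exactly one coordinate exceeds $z$. So the density is at most $\Lambda$.

Given the earlier layers, the pre-activation of layer $t\ge2$ is Gaussian with covariance $\beta^2I$, where $\beta\ge\sigma\|h_{t-1}\|$. If $h_{t-1}\ne0$ and $t<L$, then \eqref{eq:anti} gives
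\[
\E\big[\|h_t\|^{-1/2};\,h_t\ne0\ \big|\ h_{t-1}\big]\le\int_0^\infty\min\Big\{1,\frac{\Lambda}{\beta z^2}\Big\}dz=2\sqrt{\frac\Lambda\beta}\le\Big(\frac{\Gamma}{\|h_{t-1}\|}\Big)^{1/2}.
\]
Considering one output coordinate, we also have
\[
\Pr\big(\|f_{w+u}(x)\|\le2\ \big|\ h_{L-1}\big)\le\min\Big\{1,\frac2{\sigma\|h_{L-1}\|}\Big\}\le\Big(\frac{\Gamma}{\|h_{L-1}\|}\Big)^{1/2}.
\]
The layers form a Markov chain. Combining these bounds from the last layer backwards,
\[
\Pr\big(h_2,\dots,h_{L-1}\ne0,\ \|f_{w+u}(x)\|\le2\ \big|\ h_1\big)\le\big(\Gamma^{L-1}/\|h_1\|\big)^{1/2}.
\]
This is at most $\eta$ when $\|h_1\|\ge T$.

Finally, $\|h_1\|$ is a $\sigma\sqrt{1+\|x\|^2}$-Lipschitz function of a standard Gaussian vector, so its variance is at most $2$. As $x\notin C_w$, its mean is at least $\sqrt{9T^2-2}\ge2T$. Chebyshev's inequality gives $\Pr(\|h_1\|<T)\le2/T^2\le\eta$. \done

\pf{Proof of Lemma \ref{lem:in}.} The perturbed layers $2,\dots,L$ act on $h_1$ by a Markov kernel that does not depend on $x$. Since $0\le\ell\le1$, it suffices to bound the total variation distance between the laws of $h_1(x)$ and $h_1(x')$.

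\emph{One neuron.} Let $p_\mu$ be the density of $(\mu+\xi)_+$ with respect to Lebesgue measure plus a unit mass at $0$. Its Fisher information is
\[
I(\mu)=\E[\xi^2;\,\xi>-\mu]+\varphi(\mu)^2/\Phi(-\mu).
\]
We claim that $I(\mu)\le2\,\E[\xi^2;\,\xi>-\mu]$. Note that $\varphi(\mu)=\E[\xi;\,\xi>-\mu]=-\E[\xi;\,\xi\le-\mu]$. If $\mu<0$, apply Cauchy--Schwarz to the first expression and use $\Phi(\mu)\le\Phi(-\mu)$. If $\mu\ge0$, apply it to the second to get $I(\mu)\le1$, and use $\E[\xi^2;\,\xi>-\mu]\ge1/2$.

Put $g(\mu)=\E(\mu+\xi)_+^2$ and $\psi=g+2\Phi$. Then $\psi\ge0$, $\psi'\ge0$ and
\[
\psi''(\mu)=2\Phi(\mu)-2\mu\varphi(\mu)=2\,\E[\xi^2;\,\xi>-\mu].
\]
So $I\le\psi''$, and $\psi''$ is nondecreasing. By Taylor's formula,
\begin{equation}\label{eq:taylor}
a^2\psi''(\mu)\le2\psi(\mu+a)\qquad(a\ge0).
\end{equation}
Integrating $\|\partial_\mu\sqrt{p_\mu}\|_{L^2}=\frac12\sqrt{I(\mu)}$ gives
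\begin{equation}\label{eq:hell}
\|\sqrt{p_\mu}-\sqrt{p_{\mu'}}\|_{L^2}^2\le\tfrac14(\mu-\mu')^2\,\psi''(\max\{\mu,\mu'\}).
\end{equation}

We next compare $\psi$ with $g$. If $\mu<-\sqrt{2\log N}$, then $\Phi(\mu)\le1/(2N)$. Otherwise \eqref{eq:mills} shows that $(\log\Phi)'\le\Lambda$ on $[\mu-1/\Lambda,\mu]$, and hence $\Phi(\mu)\le e\,\Phi(\mu-1/\Lambda)\le e\Lambda^2g(\mu)$. Since $\Lambda\ge2$, in both cases
\begin{equation}\label{eq:psig}
\psi(\mu)\le6\Lambda^2g(\mu)+1/N .
\end{equation}

\emph{The whole layer.} Condition on the perturbation of $W_1$, so that only the noise in $b_1$ remains. For $z\in\R^d$, the coordinates of $h_1(z)/\sigma$ are then independent with densities $p_{\mu_j(z)}$, where each $\mu_j$ is affine. We may assume $x'\ne x$. Let $\nu$ be the unit vector from $x$ towards $x'$, let $a_j=|\partial_\nu\mu_j|$, and let $x^\pm=x\pm2\rho\nu\in C_w$. By \eqref{eq:hell} and \eqref{eq:taylor},
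\[
\big\|\sqrt{p_{\mu_j(x)}}-\sqrt{p_{\mu_j(x')}}\big\|_{L^2}^2
\le\frac{\|x-x'\|^2}{4}\,a_j^2\,\psi''\big(\mu_j(x)+a_j\rho\big)
\le\frac{\|x-x'\|^2}{2\rho^2}\,\psi\big(\mu_j(x)+2a_j\rho\big).
\]
The last argument of $\psi$ is $\mu_j(x^+)$ or $\mu_j(x^-)$. The squared total variation distance between two product measures is at most the sum of these squared Hellinger distances. Let $D$ be the conditional total variation distance. Averaging over the perturbation of $W_1$, we have
\[
\E\sum_jg(\mu_j(x^\pm))=\sigma^{-2}\,\E\|h_1(x^\pm)\|^2\le9T^2/\sigma^2 .
\]
Hence \eqref{eq:psig} gives
\[
\E D^2\le\frac{\|x-x'\|^2}{\rho^2}\Big(\frac{54\Lambda^2T^2}{\sigma^2}+1\Big)\le\Big(\frac{8\Lambda T}{\sigma\rho}\,\|x-x'\|\Big)^2 .
\]
The unconditional distance is at most $\E D$, and $8\Lambda T/\sigma=2R/\eta^2$. \done

\pf{Proof of Lemma \ref{lem:cells}.} Fix a cell with $n_Q$ sample points. Let $S_A=\sum_{i:x_i\in Q}\epsilon_i\ell(A,y_i)$, where the $\epsilon_i$ are independent uniform signs. For $A=\{z\}$ we may assume $\|z\|\le2$, since $\ell(z,\cdot)=1$ whenever $\|z\|\ge2$. Now
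\[
\|z-y\|^2=\big\langle(\|z\|^2,-2z,1),\,(1,y,\|y\|^2)\big\rangle,
\]
and the two vectors have norms at most $\sqrt{33}$ and $\sqrt3$. Contraction gives $\E_\epsilon\sup_zS_{\{z\}}\le10\sqrt{n_Q}$. By contraction and the identity $2\min\{a,b\}=a+b-|a-b|$, such expectations are subadditive under pointwise minima of function classes. Thus $\E_\epsilon\sup_{|A|\le L}S_A\le10L\sqrt{n_Q}$. Moreover,
\[
\sup_A|S_A|\le\sup_A(S_A-S_\emptyset)+\sup_A(S_\emptyset-S_A)+|S_\emptyset|,
\]
so $\E_\epsilon\sup_A|S_A|\le21L\sqrt{n_Q}$. Symmetrization and $\sum_Q\sqrt{n_Q}\le\sqrt{mn}$ give $\E\Delta\le42L\sqrt{m/n}$. Changing one sample point changes $\Delta$ by at most $2/n$, and the bounded differences inequality finishes the proof. \done

\begin{lemma}\label{lem:compact}
Under Assumption \ref{A1}, $\omega(r)\to0$ as $r\downarrow0$, and $e_L(\tau)\to e_L(0)$ as $\tau\downarrow0$.
\end{lemma}

\pf{Proof.} Let $C_i$ be closed convex sets. By Blaschke's selection theorem, along a subsequence their intersections with the ball of radius $2$ either converge in the Hausdorff metric to a convex set $C$, or are all empty. In the latter case put $C=\emptyset$. Let $\|x\|\le1$. If $x$ is interior to $C$, a neighborhood of $x$ is eventually contained in $C_i$. If $x\notin C$, a neighborhood of $x$ is eventually disjoint from $C_i$. Almost every $X$ is of one of these two kinds.

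Dominated convergence gives $P(\mathrm{dist}(X,\partial C_i)\le r_i)\to0$ along the subsequence whenever $r_i\to0$. This proves the first claim. For the second, take pairs $(C_i,A_i)$ that are asymptotically optimal for $e_L(\tau_i)$, where $\tau_i\to0$. Pass to a further subsequence along which the points of $A_i$ converge to the points of a set $A\subset\mathcal Y$. Then $\E[\one_{X\notin C}\ell(A,Y)]=0$ and $P(X\notin C_i)\to P(X\notin C)\le e_L(0)$. Since $e_L$ is nondecreasing, the claim follows. \done

\section{Proof of Theorem \ref{thm:bias}}\label{app:bias}

\pf{Part (a).} For $2\le t\le L-1$, let $Z_t$ be the output of the perturbed network when $h_t$ is replaced by $0$. It does not depend on $x$, and it is independent of the perturbations of layers $1,\dots,t$. Let $a_t$ minimize $\E\,\ell(Z_t,\cdot)$ over $\mathcal Y$, and put $A=\{a_2,\dots,a_{L-1}\}$. Since $\sqrt\ell$ is a metric, every $y\in\mathcal Y$ satisfies
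\[
\ell(A,y)\le2\,\E\,\ell(Z_t,a_t)+2\,\E\,\ell(Z_t,y)\le4\,\E\,\ell(Z_t,y).
\]
Let $x\notin C_w$ with $\|x\|\le1$. Given that $t\ge2$ is the first index with $h_t(x)=0$, the output has the law of $Z_t$. An output of norm greater than $2$ has loss $1$. Lemma \ref{lem:out} therefore gives
\[
\ell_w(x,y)\ge\tfrac14\ell(A,y)-2\eta .
\]
Use the event and the cells of Step 1 in the proof of Theorem \ref{thm:main}. Inner cells lie in $C_w$. Writing $O$ for the union of the outer cells, we obtain
\[
\E\big[\one_{X\notin C_w}\ell(A,Y)\big]\le P(B)+\Delta+P_n\big[\one_O\,\ell(A,Y)\big]\le4\hat l_\sigma(w)+10\eta .
\]
Hence $P(O)\le P(X\notin C_w)\le e_L(4\hat l_\sigma(w)+\varepsilon)$. By Lemma \ref{lem:in}, the contributions of the inner cells to $l_\sigma(w)$ and to $\hat l_\sigma(w)$ differ by at most $2\eta+\Delta$. The other cells contribute at most $P(B)+P(O)$ to $l_\sigma(w)$. This proves (a).

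\pf{Part (b).} The upper bound on $\mathcal E_n$ follows from (a) and Lemma \ref{lem:compact}, because for fixed $\sigma,\varepsilon,\delta$ condition \eqref{eq:n} holds for all large $n$.

For the lower bound we may assume $e_L(0)>0$, so that $L\ge3$. The complement of a closed convex set is a countable union of open half-spaces. So there are labels $a_2,\dots,a_{L-1}$, not necessarily distinct, and finitely many half-spaces $H_p=\{x:\langle\nu_p,x\rangle>\beta_p\}$ with the following properties. Their union $U$ has $P(X\in U)\ge e_L(0)-\varepsilon/2$, and $Y\in\{a_2,\dots,a_{L-1}\}$ almost surely on $\{X\in U\}$.

\emph{The base network.} By \cite{Leshno}, some network $f_0$ with one hidden layer has test loss at most $\tau/4$. Its training loss is at most $\tau/2$ with probability tending to one. Extend it to $L$ layers as follows. Each layer $t\in\{2,\dots,L-1\}$ stores the vector $z=f_0(x)$ as $((z-a_t)_+,(a_t-z)_+)$, and the next layer recovers $z$ by an affine map. This network computes $f_0$, and it outputs $a_t$ if layer $t$ is set to zero. It does not depend on the sample. Choose $\sigma_0$ so that noise of level at most $\sigma_0$ moves each of these outputs by at most $\tau/4$ in expectation, uniformly on the unit ball. The expected loss then moves by at most $\tau/2$.

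\emph{Encoding the labels.} Almost surely no training input lies on any $\partial H_p$, and for each $p$ the numbers $\langle\nu_p,x_i\rangle$ are distinct. For $x_i\in U$ choose $t(i)$ with $y_i=a_{t(i)}$. Let $\gamma_p\ge0$ be a continuous piecewise linear function that vanishes on $(-\infty,\beta_p]$ and satisfies
\[
\gamma_p(\langle\nu_p,x_i\rangle)=\frac{t(i)-1/2}{\#\{p':x_i\in H_{p'}\}}\qquad(x_i\in H_p).
\]
Let it equal $L$ on the rest of $(\beta_p,\infty)$, except on short intervals next to $\beta_p$ and to these projections. It is a linear combination of at most $3n+2$ functions $(\cdot-\beta)_+$ with $\beta\ge\beta_p$, one of which has $\beta=\beta_p$. Put $\gamma(x)=\sum_p\gamma_p(\langle\nu_p,x\rangle)$. Then $\gamma=0$ outside $U$, and $\gamma(x_i)=t(i)-1/2$ for $x_i\in U$. If the intervals are short enough, $P(\gamma(X)\ge L)\ge e_L(0)-3\varepsilon/4$.

\emph{The full network.} Add to the first layer the \emph{gates} $M(\langle\nu_p,x\rangle-\beta)_+$, one for each function used above. Add to each layer $t\in\{2,\dots,L-1\}$ one \emph{counter} with value $M^t(\gamma(x)-t)_+$. The counter of layer $2$ reads the gates with weights proportional to $M$ and has bias $-2M^2$. The counter of layer $t+1$ reads the preceding counter with weight $M$ and has bias $-M^{t+1}$. Every gate and counter feeds all base neurons of the next hidden layer with weight $-M$. The last counter feeds the first output with weight $M$. All other new weights are zero. The width is $O(n)$, hence at most $N_n$ for large $n$.

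Fix $x$ and the perturbation $u$, and let $M\to\infty$. The base neurons stay bounded, since the new contributions to them are eventually nonpositive. Each gate changes by $O(1)$. By induction, the counter of layer $t$ is $M^t(\gamma(x)-t)_++O(M^{t-1})$, and it is eventually exactly zero if $\gamma(x)<t$. There are three cases to consider.
\begin{itemize}
\item At a training input outside $U$, all gates and counters are eventually zero. The output is that of the perturbed base network.
\item At a training input $x_i\in U$, a gate or counter in layer $t(i)-1$ tends to infinity, and all counters from layer $t(i)$ on are eventually zero. So $h_{t(i)}=0$, and the output is that of the perturbed base network with this layer set to zero.
\item If $\gamma(x)\ge L$, the output tends to infinity and the loss is eventually $1$.
\end{itemize}
The same holds for $u=0$. The inequality $\hat l_\sigma(w)\le\tau$ holds in the limit by dominated convergence, and it is strict there with probability tending to one, since the training loss of $f_0$ converges to at most $\tau/4$. For large $M$ we therefore have $\hat l(w)\le\tau$, $\hat l_\sigma(w)\le\tau$ and $l_\sigma(w)\ge e_L(0)-\varepsilon$. \done

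\section{Proofs of Theorems \ref{thm:lower} and \ref{thm:nec}}\label{app:lower}

\pf{Proof of Theorem \ref{thm:lower}.} Every network has $l_\sigma(w)\ge1/2$, so it remains to fit the sample. Put $a=d^{-1/2}$ and $m=\lceil(100n)^{1/d}\rceil\le200n^{1/d}$. Divide the cube into $m^d$ cells by the grid values $0,a/m,\dots,a$. Call a training point \emph{good} if it is alone in its cell and each of its coordinates is at least $a/(200dm)$ from every grid value. A point fails to be good with probability at most $2/100$. By Markov's inequality, with probability at least $4/5$, at least $9/10$ of the points are good.

We build a network with separate noise levels $\sigma_t$ and then use \eqref{eq:levels}. The construction has a small parameter $\theta$ and a large parameter $M$. We fix a good point $x$ and let $M\to\infty$ first. Terms $o(1)$ tend to zero in probability as $\theta\to0$, uniformly in $x$, $m$ and $N\ge N_0(\theta)$. Implied constants depend only on $d$ and $L$.

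\emph{Layer 1.} Use one constant neuron of value $1$. For each coordinate $p$ and grid value $\beta$, use the neurons $(x_p-\beta)_+$ and $(\beta-x_p)_+$. Allow any level $0<\sigma_1\le\theta/m$. The $j$-th grid value on either side of $x_p$ is at distance at least $ja/(200dm)$. By Chebyshev's inequality and $\sum_jj^{-2}<\infty$, the probability that some grid neuron changes its activation status is $O(\theta^2)$. Also $\E\|h_1\|^2=O(m)$.

\emph{Layer 2.} Use one neuron for each good point, and call the label of that point the \emph{sign} of the neuron. It has weight $1$ from the constant neuron. It has weight $-M$ from the $2d$ neurons that detect an exit from its cell through one of the faces. Take $\sigma_2=\theta/\sqrt m$. With probability $1-o(1)$ the layer has the following property:
\begin{center}
$(*)$\quad exactly one neuron is active, its sign is the label of $x$, and its value is $\alpha=1+o(1)$.
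\end{center}

\emph{Later layers.} Arrange layers $3,\dots,L$ in $q=\lfloor L/2\rfloor-1$ pairs, followed by a single layer if $L$ is odd. All their neurons carry signs, and weights between opposite signs are $-M$.

Let $N'=\lfloor N/4\rfloor$, and define $\lambda$ by $N'\bar\Phi(\lambda)=\theta^{-2}$. For $N\ge N_0(\theta)$ we have $\lambda\ge\Lambda/2\ge1$. By \eqref{eq:mills}, for $z\ge0$,
\[
e^{-(1+\lambda+z)z}\le\bar\Phi(\lambda+z)/\bar\Phi(\lambda)\le e^{-\lambda z}.
\]
Integrating these bounds gives
\[
S:=N'\,\E(\xi-\lambda)_+\ge\frac1{3e\,\theta^2\lambda},\qquad N'\,\E(\xi-\lambda)_+^2\le\frac2{\theta^2\lambda^2}.
\]
The first layer of a pair has $N'$ neurons of each sign, weight $-\lambda$ between equal signs, and noise level $1$. If the preceding layer satisfies $(*)$, the neurons of the correct sign have values $\alpha(\xi_j-\lambda)_+$ and the others vanish. The second layer has one neuron of each sign, weight $1/S$ between equal signs, and noise level $\theta^2\lambda$. Given $\alpha$, the pre-activation of its correct neuron has mean $\alpha$ and variance at most
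\[
\alpha^2\,\frac{2}{\theta^2\lambda^2}\Big(\frac1{S^2}+\theta^4\lambda^2\Big)=O(\alpha^2\theta^2).
\]
So a pair preserves $(*)$ with probability $1-o(1)$. The single layer has one neuron of each sign, weight $1$ between equal signs and noise level $\theta$, and it also preserves $(*)$. In layer $L$ we replace the two neurons by one linear output. Its weight from a neuron is the sign of that neuron times $1/S$ or $1$, as appropriate. The output is then the label of $x$ plus $o(1)$.

\emph{The unperturbed output.} If $q\ge1$, the pairs are inactive without noise, so we add a second track for that case. Put $\lceil1/\theta\rceil$ \emph{detectors} with zero parameters in layer 1. Give each neuron of layer 2 a \emph{twin} with the same weights and additional weights $-M$ from the detectors. Give each later hidden layer one twin of each sign. It has weight $-M$ from all non-twins of the preceding layer. Its weight from twins of its own sign is $M+1$ in layer 3, and $1$ afterwards. The last twins feed the output with their signs, and all unspecified weights are zero.

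Without noise, the detectors vanish and the twins carry the exact label to the output. With noise, some detector is active with probability $1-o(1)$. All twins are then inactive, and the preceding analysis is unchanged.

\emph{Choice of parameters.} Fix $\theta=\theta(d,L)$ small, and then $M$ large. Every good point has loss $0$ without noise and expected loss at most $1/10$ with noise. The two training losses are therefore at most $1/10$ and $1/5$. For small $c$, the condition $n\le cN$ ensures that $N\ge N_0(\theta)$ and that all widths are at most $N$.

The product of the noise levels is $\sigma_1\theta^{L-1}\lambda^q/\sqrt m$. We can make it equal to $\sigma^L$ with $\sigma_1\le\theta/m$, provided that $m^{3/2}\le\theta^L\lambda^q/\sigma^L$. For small $c$ this follows from the hypothesis on $n$. Rescaling as in \eqref{eq:levels} gives $w$. \done

\pf{Proof of Theorem \ref{thm:nec}.} Let $K$ be the convex hull of the $J$ training inputs that lie on $\partial C$. Since $K\subset C$, we have $K\cap\partial C\subset\partial K$. The last set lies in finitely many hyperplanes, so $P(K\cap\partial C)=0$. Given the points on $\partial C$, the other inputs are independent, with the law of $X$ conditioned on $X\notin\partial C$. It follows that
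\[
\E\big[P_n(K)-P(K)\big]\ge\E\big[J/n-|J/n-p|\big]\to p .
\]
With probability tending to one, $K$ is a full-dimensional polytope with at most $n^d$ facets. Move the facets outwards to obtain a polytope $K'$ that contains $K$ in its interior and has $P(K')\le P(K)+p/8$.

Let the first layer contain a constant neuron of value $1$ and, for each facet inequality $\langle\nu,x\rangle\le\beta$ of $K'$, the neuron $M(\langle\nu,x\rangle-\beta)_+$. Let the second layer have one neuron, with weight $1$ from the constant neuron and weight $-M$ from the others. Each later layer has one neuron with weight $1$.

For fixed $u$ and large $M$, the output is $0$ at a point outside $K'$. At a point of $K$, it is the output of a perturbed chain of $L$ unit weights. For small $\sigma$, depending only on $L$ and $p$, this chain has expected loss at most $p/8$. By dominated convergence, for large $M$,
\[
l_\sigma(w)-\hat l_\sigma(w)\ge P_n(K)-P(K)-p/2 .
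\]
Taking expectations proves the theorem. \done

\end{document}
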